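# Convergence and Alignment in Deep Leaky ReLU Networks Trained with Random Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a neural network by sending errors backward through fixed random matrices. In experiments the loss falls and the forward weights align with the random ones. Proving this for deep nonlinear networks has been an open problem. We give a proof for leaky ReLU networks of any depth and any positive slope on linearly separable data. The feedback has i.i.d. Gaussian entries, the ratios between the layer widths are arbitrary, and so are the step size and the initialization. For fixed depth and slope, polynomial width suffices for the hinge loss to vanish after polynomially many updates. From a small initialization and with a small step size, every layer with a feedback matrix aligns with it, and the learned weights have bounded stable rank, with bounds that do not depend on the widths. For direct feedback alignment on nearly orthogonal data we obtain a sharper description at every width and from every initialization. The logistic loss tends to zero, the normalized weights of each layer approach rank at most two, and the feedback signal eventually agrees in sign with backpropagation at every neuron.

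## 1 Introduction

Backpropagation sends errors through the transposes of the forward weights. No known mechanism lets biological neurons do this, and it is costly in some hardware. Lillicrap et al. [Lil+16] found that the transposes can be replaced by fixed random matrices. The network still learns, and its forward weights turn toward the random matrices. This algorithm is called *feedback alignment* (FA). In *direct feedback alignment* (DFA) [Nøk16], each hidden layer receives a random projection of the output error, a variant that has been scaled to modern architectures [Lau+20].

Neither algorithm follows the gradient of the loss, so descent arguments do not apply. Song, Xu and Lafferty [SXL21] proved convergence for one hidden layer in the kernel regime, and alignment for regularized linear networks. They left open both multilayer networks and alignment in nonlinear networks; see also [GV22, RK24]. We address the combined question: *does random feedback train a deep nonlinear network, and does it produce alignment in every layer?* We answer yes for leaky ReLU networks on separable classification problems.

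For FA, we analyze independent Gaussian feedback with no further condition on the feedback matrices. On data with margin $\mu$, the number of hinge-loss updates is polynomial in $1/\mu$ and does not depend on the input dimension or the widths. This holds once every hidden layer is polynomially wide. The initialization may be zero, so the result does not rely on random features. The main difficulty is that the signal reaching the first layer passes through many activation gates, all of which depend on the feedback. We show that the gates that occur during training cannot cancel this signal, even in architectures where other gate patterns can reverse it.

For DFA, we consider binary classification with nearly orthogonal inputs, which is the typical situation in high dimension. Here we allow any widths, any initialization and any feedback vectors with nonzero entries. The cosine between the DFA signal and the backpropagated signal is eventually at least $\gamma/\sqrt2$ in every layer, where $\gamma$ is the slope of the activation. This bound does not deteriorate with depth.

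### Related work

**Theory of feedback alignment.** Linear networks were analyzed in [Lil+16, BSL18, GMG21, GV22]. For wide networks with one hidden layer and the squared loss, [SXL21] proved convergence and showed that alignment does *not* occur in that regime. Boopathy and Fiete [BF22] also studied the kernel regime. Bordelon and Pehlevan [BP23] derived mean-field equations for the dynamics.

The closest work is by Robertson and Koyejo [RK24]. They found a conservation law for continuous-time FA in leaky ReLU networks, and our Lemma A.5 is a discrete version of it. They proved convergence for one hidden layer on orthogonally separable or nearly orthogonal data, when the output weights are initialized to equal the feedback weights. Their alignment bound concerns the output layer and decays with its width. We treat every depth, start from weights that are independent of the feedback, and obtain width-independent bounds for all layers.

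For DFA, Refinetti et al. [Ref+21] identified alignment of a weight matrix with the product of two adjacent feedback matrices. They analyzed it in deep linear networks and observed it experimentally in nonlinear ones. Theorem 4.1 proves a quantitative form of it for nonlinear networks. Lechner [Lec20] obtained agreement with the gradient for a variant that constrains the signs of the weights. In our setting the signs are free, and the required pattern emerges during training.

**Leaky ReLU networks on separable data.** Brutzkus et al. [Bru+18] extended the perceptron argument [Nov62] to two-layer leaky ReLU networks with fixed output weights. We use two techniques from the analysis of such networks by Frei et al. [Fre+22]. The first bounds the stable rank through upper and lower norm estimates in terms of the cumulative error. The second shows that nearly orthogonal examples receive comparable coefficients, which determines the activation pattern and gives rank two. Our balancing argument is also related to the loss ratio bounds of [CL21, Fre+22].

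**Probabilistic tools.** We use the Gaussian conditioning technique [Bol14, BM11] and Maurey's sampling argument [Pis81].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Inner products and cosines of matrices are Frobenius ones. The stable rank is $\mathsf{StableRank}(U)=\|U\|_F^2/\|U\|_2^2$. The $c$-th standard basis vector is $\mathbf 1_c$, and $\Delta$ denotes the increment from time $t$ to $t+1$. We put $p_l=2^{l-1}$.

**Neural networks.** Fix a depth $L\ge2$, an input dimension $m_0$, hidden widths $m_1,\dots,m_{L-1}$, and $m_L=K$ outputs. Let $\phi(z)=\max\{z,\gamma z\}$ with $\gamma\in(0,1]$, and set $\phi'(0)=1$. With weights $W_l\in\mathbb R^{m_l\times m_{l-1}}$, the network computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l)\ \ (l<L),\qquad f=z_L.$$
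The *gate matrix* $D_l=\mathrm{diag}(\phi'(z_l))$ satisfies $D_lz_l=h_l$. All inputs satisfy $\|x\|\le1$.

**Losses.** If $K=1$, a label is $y\in\{\pm1\}$, and we put $\mathcal C_y=\{y\}$ and $\sigma(y)=y$. If $K\ge2$, a label is $y\in[K]$, and we put $\mathcal C_y=\{\mathbf 1_y-\mathbf 1_c:c\ne y\}$. In this case $\sigma(y)\in\{\pm1\}^K$ has its only positive entry in position $y$. The hinge and logistic (cross-entropy) losses are
$$\max\Big\{0,\,1-\min_{u\in\mathcal C_y}\langle u,f\rangle\Big\}\qquad\text{and}\qquad\log\Big(1+\sum_{u\in\mathcal C_y}\exp(-\langle u,f\rangle)\Big).$$
The *error* $e\in\mathbb R^K$ is the negative gradient of the loss with respect to $f$. For the hinge loss, $e$ is a minimizing $u$ (with a fixed tie-breaking rule) if the loss is positive, and $e=0$ otherwise. In all cases $\|e\|\le\sqrt2$ and $\sigma_c(y)e_c\ge0$ for every $c$.

**Feedback alignment and direct feedback alignment.** Each step takes a batch of $n$ examples and updates all layers simultaneously with step size $\eta>0$:
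$$\Delta W_l=\frac\eta n\sum_{\text{batch}}\delta_lh_{l-1}^\top,\qquad \delta_L=e.$$
The algorithms differ in the signals $\delta_l$ for $l<L$:
$$\delta_l^{\mathrm{BP}}=D_lW_{l+1}^\top\delta^{\mathrm{BP}}_{l+1},\qquad \delta_l^{\mathrm{FA}}=D_lB_{l+1}^\top\delta^{\mathrm{FA}}_{l+1},\qquad \delta_l^{\mathrm{DFA}}=e\,D_lb_l.$$
The first rule is backpropagation. The matrices $B_l\in\mathbb R^{m_l\times m_{l-1}}$ and vectors $b_l\in\mathbb R^{m_l}$ are fixed. We consider DFA only for $K=1$.

A step is an *update* if some error in its batch is nonzero. Other steps change nothing, so we let $t$ count updates. We write $U_l^{(t)}=W_l^{(t)}-W_l^{(0)}$, and define the cumulative error
$$S_t=\frac\eta n\sum_{\tau<t}\ \sum_{\text{batch }\tau}\|e\|.$$

## 3 Non-Asymptotic Analysis of Feedback Alignment

In this section $B_2,\dots,B_L$ are independent, and $B_l$ has i.i.d. $\mathsf N(0,1/m_{l-1})$ entries. The initialization is fixed before the feedback is drawn. Each batch may depend on the earlier batches, on the forward weights so far, and on a random seed independent of the feedback. This covers full-batch, stochastic and adversarial online training.

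**Definition 3.1.** A set of examples has *margin* $\mu>0$ if there are $w_1,\dots,w_K$ of norm at most one such that, for each example $(x,y)$, the scores $a_c=\sigma_c(y)\langle w_c,x\rangle$ satisfy $\min_ca_c\ge\mu$ and $\max_ca_c\le2\min_ca_c$.

For two classes this is ordinary linear separability with margin $\mu$. For any $K$, it holds for every labeling of $N$ linearly independent inputs. Indeed, solving $\langle w_c,x_i\rangle=\mu\sigma_c(y_i)$ gives $\mu=\sqrt{\lambda_{\min}/N}$, where $\lambda_{\min}$ is the least eigenvalue of the Gram matrix.

**Theorem 3.2.** *There is a constant $C=C(\gamma,L,K)$ with the following property. Run FA with any step size $\eta>0$ on examples from a set with margin $\mu$. Let $\omega\ge0$ satisfy $\|W_l^{(0)}\|_2\le\omega^{p_l}$ for all $l$, and put $\theta=(\mu/C)^{5^L}$. Let $T\ge1$ be an integer, let $\beta\in(0,1)$, and suppose that*
$$\min_{1\le l<L}m_l\ \ge\ C\big(n^2T^2+\log(1/\beta)\big).$$
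*Then the following statements hold with probability at least $1-\beta$.*

1. *For the hinge loss, let $T_*=n(1+\omega+\eta)/(\eta\theta)$. If $T>T_*$, then the entire run, however long, contains at most $T_*$ updates.*
2. *For the logistic loss, $S_T\le\theta^{-1}\big(1+\omega+\eta+\log(1+\eta KT)\big)$.*
3. *For either loss, at every $t\le T$ with $S_t\ge(\omega+\eta)/\theta$,*
$$\langle B_l,U_l^{(t)}\rangle\ \ge\ \theta\,\|U_l^{(t)}\|_*\qquad(l=2,\dots,L).$$
4. *At the same times, for all $l\in[L]$,*
$$\mathsf{StableRank}(U_l^{(t)})\le1/\theta\qquad\text{and}\qquad\|U_l^{(t)}\|_2\ge\|W_l^{(0)}\|_2.$$
5. *If $\omega+\eta\le\theta^2$, then items 3 and 4 apply at every $t\le T$ at which some example has zero hinge loss.*

Item 1 is a perceptron convergence theorem for deep FA. If each training example recurs infinitely often, the algorithm stops at a network with zero hinge loss on all of them.

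For item 2, note that a misclassified example has $\|e\|\ge1/2$, so the number of mistakes is $O(\log T)$. In full-batch training some iterate has mean error norm at most $S_T/(\eta T)$. Once this quantity is below $1/(2n)$, that iterate classifies all examples correctly, and its logistic loss is at most twice this quantity.

Item 3 should be compared with a matrix $U$ independent of $B_l$. For such a matrix, $\langle B_l,U\rangle$ is centered with standard deviation $\|U\|_F/\sqrt{m_{l-1}}$. In the other direction, if $m_l\le m_{l-1}$ then with high probability $\langle B_l,U\rangle\le3\|U\|_*$ for *every* $U$. FA therefore attains a width-independent fraction of the largest possible alignment. For the output layer this gives $\cos(B_L,U_L^{(t)})\ge\theta/(3\sqrt K)$.

Item 4 shows that training has left the kernel regime in every layer. Rank collapse in FA is also the subject of the recent work [BPC26]. Item 5 shows that, with a small initialization and step size, alignment sets in no later than the first example is fitted with unit margin.

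The proof is in Appendix A and has three ingredients. First, the run reads $B_l$ only through at most $nT$ products $B_l^\top\delta_l$. We may therefore replace $B_l$ by a Gaussian matrix with about $nT$ rows, whatever the size of $m_l$.

Second, in each layer we select the neurons whose feedback is unusually well correlated with a direction chosen in the layer above. The summed signal of these neurons tracks the output error. This forces the first layer to grow linearly in $S_t$.

Third, the conservation law gives $\langle B_{l+1},U_{l+1}\rangle\approx\frac12\|U_l\|_F^2$. Applying Cauchy–Schwarz here would lose a factor that grows with the width or with $T$. We avoid this loss by showing that $U_{l+1}$ can be approximated with few parameters per neuron. Such a matrix can correlate with Gaussian feedback only if its Frobenius norm is large. Growth thus passes from each layer to the next, until it conflicts with the bound that the loss imposes on the output layer.

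## 4 Asymptotic Analysis of Direct Feedback Alignment

Theorem 3.2 concerns alignment of the weights. For DFA on nearly orthogonal data we can also control the angle to the true gradient, at all large times and with no width requirement.

**Theorem 4.1.** *Let $(x_i,y_i)_{i=1}^n$ be a binary dataset with $0<R_{\min}\le\|x_i\|\le1$ and*
$$n\max_{i\ne k}|\langle x_i,x_k\rangle|\ \le\ \big(\gamma^4R_{\min}^2/8\big)^{2^L}.$$
*Run full-batch DFA on the logistic loss, with any widths, any initialization and any step size. Assume that all entries of $b_1,\dots,b_{L-1}$ are nonzero, and put $b_L=1$. Then there is a time $t_0$ such that the following hold.*

1. *The loss tends to zero, and $\|W_l^{(t)}\|_F\to\infty$ for every $l$.*
2. *For $t\ge t_0$ and $l<L$, the preactivation of neuron $j$ in layer $l$ on $x_i$ has the sign of $y_ib_{l,j}$.*
3. *For $t\ge t_0$ and $l<L$, the columns of $W_l^{(t)}-W_l^{(t_0)}$ lie in $\mathrm{span}\{\phi(b_l),\phi(-b_l)\}$. Hence every limit point of $W_l^{(t)}/\|W_l^{(t)}\|_F$ has rank at most two.*
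4. *For $t\ge t_0$ and $l\ge2$, the matrices $W_l^{(t)}$ and $b_lb_{l-1}^\top$ have the same sign pattern, and their cosine is at least $\gamma^{3/2}/\sqrt2$.*
5. *For $t\ge t_0$, every layer and every example, including unseen ones, $\delta_l^{\mathrm{DFA}}$ and $\delta_l^{\mathrm{BP}}$ have the same sign pattern, and their cosine is at least $\gamma/\sqrt2$.*

Inputs drawn uniformly from the unit sphere satisfy the assumption with high probability when the dimension is at least $C(\gamma,L)\,n^2\log n$. The labels are arbitrary, and Gaussian feedback satisfies the assumption almost surely.

The proof is in Appendix B. Let $s_i$ be the cumulative error of example $i$. After summing over time, the contribution of each example to its own features dominates the cross terms. This determines the signs of the weights one layer at a time. It follows that an example with small $s_i$ has a relatively small margin, and hence a relatively large error. All the $s_i$ therefore become comparable, which freezes the gates.

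## 5 Implications and the Role of the Assumptions

**Generalization.** Run online FA ($n=1$) with the hinge loss on $N$ i.i.d. examples from a distribution with margin $\mu$, under the conditions of item 1 of Theorem 3.2. Every mistake causes an update. The network used at a uniformly random step therefore has expected test error at most $T_*/N+\beta$, regardless of the number of parameters.

**Worst-case gates can reverse the signal.** One might hope for a fixed direction that correlates positively with the first-layer signal under *all* gate patterns. Gaussian feedback need not have such a direction.

Take $L=3$, $K=1$, $\gamma<1$ and $m_2/m_1\to\infty$. Rescale so that the entries $\xi_k$ of $B_3$ and the rows $g_k$ of $B_2$ are standard Gaussian. For $e=1$, $D_1=I$ and a unit vector $v$,
$$\min_{D_2}\langle v,\delta_1\rangle=\frac{1+\gamma}2\sum_k\xi_k\langle g_k,v\rangle-\frac{1-\gamma}2\sum_k|\xi_k|\,|\langle g_k,v\rangle|.$$
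The mean is $-(1-\gamma)m_2/\pi$. By symmetrization and contraction, the expected supremum over $v$ of the deviation from this mean is $O(\sqrt{m_1m_2})$. So, with probability tending to one, the minimum is negative for every $v$. Theorem 3.2 still covers these architectures, because its proof uses only the signals that the run produces.

**Separability is not enough in Theorem 4.1.** Let $\gamma<1$, $L=3$, $m_1=m_2=1$ and $b_1=b_2=1$. Take the linearly independent inputs $x_1=(\gamma^2,\gamma)/\sqrt2$ and $x_2=-(1,1)/\sqrt2$, both labeled $-1$. Suppose that $W_1=(w,0)$ with $w>0$, that $W_2=1$, and that $W_3=0$.

The two values of $h_2=D_2h_1$ are $\pm\gamma^2w/\sqrt2$, so $\Delta W_2=\Delta W_3=0$. Also, $\Delta W_1$ is a positive multiple of $-(x_1+\gamma x_2)=(\gamma-\gamma^2,0)/\sqrt2$. The configuration persists, and the network outputs zero forever.

## 6 Conclusion

We proved that fixed random feedback trains leaky ReLU networks of any depth and produces alignment throughout the network. For FA this holds with Gaussian feedback on separable data at polynomial width. For DFA on nearly orthogonal data it holds at every width, and the feedback signal aligns with the gradient itself.

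Several limitations remain. The constant $C$ in Theorem 3.2 grows like a tower of exponentials in the depth, and the exponent $5^L$ is not optimized. For FA with the logistic loss, the time horizon is limited by the width. Finally, we do not treat the ReLU ($\gamma=0$) or data that are not linearly separable.

## A Proof of Theorem 3.2

The proof proceeds as follows.

1. Section A.1 replaces each feedback matrix by the part of it that the run reads.
2. Section A.2 shows that the first layer grows.
3. Section A.3 gives upper bounds on the norms and the conservation law.
4. Section A.4 shows that a large alignment forces a large Frobenius norm.
5. Section A.5 combines these facts.

We consider the first $T$ updates, or all updates if there are fewer. Index their examples by $s$, in order. There are at most $Q=nT$ of them. Let $t(s)$ be the update that uses example $s$, and let $g_s=\|e(s)\|$. Put $k=Q+K$ and $A=3^{L-1}$.

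We use the following standard bound [DS01]. If $Z$ is a $k\times m$ standard Gaussian matrix and $u\ge0$, then
$$\Pr\big[\|Z\|_2>\sqrt k+\sqrt m+u\big]\le\exp(-u^2/2).\tag{1}$$

### A.1 The part of the feedback that is read

**Lemma A.1.** *Let $B\in\mathbb R^{m'\times m}$ have i.i.d. $\mathsf N(0,1/m)$ entries. Let $q_1,\dots,q_k\in\mathbb R^{m'}$ be queries, where $q_i$ is a function of $B^\top q_1,\dots,B^\top q_{i-1}$. Then there are a matrix $G\in\mathbb R^{k\times m}$ with i.i.d. $\mathsf N(0,1/m)$ entries and a linear isometry $q\mapsto\hat q$ from $\mathrm{span}\{q_i\}$ into $\mathbb R^k$ such that $B^\top q=G^\top\hat q$. If $q_1,\dots,q_K$ are deterministic, then so are $\hat q_1,\dots,\hat q_K$.*

*Proof.* Apply Gram–Schmidt to the queries to obtain $o_1,\dots,o_k$, with $o_i=0$ when $q_i$ lies in the span of its predecessors. Put $\hat q=(\langle o_i,q\rangle)_i$. Let row $i$ of $G$ be $o_i^\top B$ if $o_i\neq0$, and a fresh $\mathsf N(0,I/m)$ vector otherwise.

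Given the first $i-1$ rows, the vectors $o_1,\dots,o_i$ are determined. By induction and rotational invariance, the component of $B$ orthogonal to $o_1,\dots,o_{i-1}$ is still Gaussian with its original covariance. Row $i$ therefore has conditional law $\mathsf N(0,I/m)$. The remaining claims follow from the construction. ∎

In the next section we define nonzero vectors $v_{l,c}\in\mathbb R^{m_l}$, for $c\in[K]$, that depend only on $B_{l+1},\dots,B_L$. Fix $l\ge2$, and condition on the seed and on all feedback matrices except $B_l$. Apply Lemma A.1 to $B_l$ with the queries
$$v_{l,1},\dots,v_{l,K},\ \delta_l(1),\delta_l(2),\dots,$$
padded with zeros. This is legitimate because the run depends on $B_l$ only through the responses $B_l^\top\delta_l(s)$. Call the resulting matrix $G_l$.

Since $m_{l-1}\ge k$, the bound (1) gives $\|G_l\|_2\le3$ with probability at least $1-\exp(-m_{l-1}/2)$. We assume this from now on for all $l$. It implies
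$$\|\delta_l(s)\|\le Ag_s\qquad\text{for all }l,s.\tag{2}$$

### A.2 Lower bound for the first layer

**Lemma A.2.** *For $\zeta\in(0,1]$ there is $C_\zeta\ge1$ with the following property. Let $G\in\mathbb R^{k\times m}$ have i.i.d. $\mathsf N(0,1/m)$ entries, with $m\ge C_\zeta(k+\log(1/\beta'))$ for some $\beta'\in(0,1)$. For a fixed nonzero $v\in\mathbb R^k$, define*
$$\xi=\frac{\sqrt m\,G^\top v}{\|v\|},\qquad J=\{j:\xi_j\ge3/\zeta\},\qquad v'=\frac{\sqrt m\,\|v\|}{\sum_{j\in J}\xi_j}\sum_{j\in J}\mathbf 1_j,$$
*with $v'=\mathbf 1_1$ if $J$ is empty. With probability at least $1-\beta'$, we have $\|v'\|\le C_\zeta\|v\|$, and for every diagonal $D$ with diagonal entries in $[\gamma,1]$ there is $\kappa\in[\gamma,1]$ such that*
$$\|GDv'-\kappa v\|\le\zeta\|v\|.$$

*Proof.* Let $p=\Pr[\mathsf N(0,1)\ge3/\zeta]$ and $C_\zeta=16/p$. The vector $\xi$ is standard Gaussian. By the Chernoff bound, $|J|\ge pm/2\ge k$ except with probability $\exp(-pm/8)\le\beta'/2$. In that case $\|v'\|\le\|v\|\sqrt{m/|J|}\le C_\zeta\|v\|$.

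Put $u=v/\|v\|$ and write $\sqrt m\,G=u\xi^\top+Z$, where $Z=\sqrt m\,(I-uu^\top)G$ is independent of $\xi$. By (1), the columns of $Z$ indexed by $J$ form a matrix of spectral norm at most $3\sqrt{|J|}$, except with probability $\exp(-|J|/2)\le\beta'/2$. Now
$$GDv'=\frac{\sum_{j\in J}D_{jj}\xi_j}{\sum_{j\in J}\xi_j}\,v+\frac{\|v\|}{\sum_{j\in J}\xi_j}\,Z\sum_{j\in J}D_{jj}\mathbf 1_j.$$
The coefficient of $v$ lies in $[\gamma,1]$. The second term has norm at most $\|v\|\cdot3|J|/(3|J|/\zeta)=\zeta\|v\|$. ∎

Put $\zeta=\gamma^{L-1}/(4K)$, $V_L=1$ and $v_{L,c}=\mathbf 1_c$. For $l=L,\dots,2$, define
$$\zeta_l=\frac{\zeta}{LAV_l},\qquad V_{l-1}=C_{\zeta_l}V_l,$$
and let $v_{l-1,c}$ be the vector $v'$ of Lemma A.2 for $G_l$, $\hat v_{l,c}$ and $\zeta_l$. This vector is a function of $\|v_{l,c}\|$ and $G_l^\top\hat v_{l,c}=B_l^\top v_{l,c}$. It therefore depends only on $B_l,\dots,B_L$, as Section A.1 requires.

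The numbers $V_l$ depend only on $\gamma,L,K$. We take $\beta'=\beta/(2KL)$ and assume the conclusion of Lemma A.2 for all $l$ and $c$. In particular, $\|v_{l,c}\|\le V_l$.

**Lemma A.3.** *For all $t\le T$, we have $\|U_1^{(t)}\|_2\ge\gamma^{L-1}\mu S_t/(2KV_1)$.*

*Proof.* Fix an example $s$. By Lemmas A.1 and A.2,
$$\langle v_{l-1,c},\delta_{l-1}\rangle=\langle G_lD_{l-1}v_{l-1,c},\hat\delta_l\rangle$$
differs from $\kappa\langle v_{l,c},\delta_l\rangle$, for some $\kappa\in[\gamma,1]$, by at most $\zeta_lV_lAg_s=\zeta g_s/L$. Iterating over the layers gives $\kappa_c\in[\gamma^{L-1},1]$ with
$$|\langle v_{1,c},\delta_1\rangle-\kappa_ce_c|\le\zeta g_s.$$
Let $a_c$ be the scores of Definition 3.1, and let $a=\min_ca_c\ge\mu$. Since $\langle w_c,x\rangle e_c=a_c|e_c|$ and $a_c\le2a$,
$$\sum_c\langle w_c,x\rangle\langle v_{1,c},\delta_1\rangle\ \ge\ a\gamma^{L-1}\|e\|_1-2aK\zeta g_s\ \ge\ \tfrac12\gamma^{L-1}\mu g_s.$$
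Multiplying by $\eta/n$ and summing over the examples gives $\sum_cv_{1,c}^\top U_1^{(t)}w_c\ge\frac12\gamma^{L-1}\mu S_t$. The left side is at most $KV_1\|U_1^{(t)}\|_2$. ∎

### A.3 Upper bounds and the conservation law

Put $R_t=\omega+AS_t$ and, for $t\ge1$, put $\nu_t=(\omega+A\eta)/R_t$. Note that $\nu_t\le(\omega+\eta)/S_t$.

**Lemma A.4.** *At each time $t\le T$, for every input of norm at most one,*
$$\|U_l^{(t)}\|_*\le R_t^{p_l}-\omega^{p_l},\qquad\|W_l^{(t)}\|_2\le R_t^{p_l},\qquad\|h_{l-1}\|\le R_t^{p_l-1}.$$
*For $t<T$, we also have $\|\Delta W_l\|_*\le R_t^{p_l-1}\Delta R$.*

*Proof.* The first bound holds at $t=0$, and at any time it implies the second. The second implies the third, because $p_1+\dots+p_{l-1}=p_l-1$. The third and (2) imply the bound on $\Delta W_l$. Finally, $R_t^{p_l-1}\Delta R\le R_{t+1}^{p_l}-R_t^{p_l}$, which gives the first bound at time $t+1$. ∎

Define
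$$\Gamma_l^{(t)}=\langle B_{l+1},U_{l+1}^{(t)}\rangle\quad(l<L),\qquad\Gamma_L^{(t)}=\frac\eta n\sum_{s:\,t(s)<t}\langle e(s),f(s)\rangle.$$

**Lemma A.5.** *For $l\in[L]$ and $1\le t\le T$, we have $\Gamma_l^{(t)}\ge\frac12\|U_l^{(t)}\|_F^2-\nu_tR_t^{2p_l}$.*

*Proof.* For $l<L$, the identity $D_lz_l=h_l$ gives $\langle\delta_l,z_l\rangle=\langle\delta_{l+1},B_{l+1}h_l\rangle$. Hence $\langle W_l,\Delta W_l\rangle=\langle B_{l+1},\Delta W_{l+1}\rangle$. For $l=L$, we have $\langle\delta_L,z_L\rangle=\langle e,f\rangle$. In both cases $\Gamma_l^{(t)}=\sum_{\tau<t}\langle W_l^{(\tau)},\Delta W_l^{(\tau)}\rangle$. Expanding the square gives
$$\tfrac12\|U_l^{(t)}\|_F^2=\Gamma_l^{(t)}-\langle W_l^{(0)},U_l^{(t)}\rangle+\tfrac12\sum_{\tau<t}\|\Delta W_l^{(\tau)}\|_F^2.$$
By Lemma A.4, the middle term is at most $\omega^{p_l}R_t^{p_l}\le\omega R_t^{2p_l-1}$ in absolute value. Since $\Delta R\le2A\eta$, the last term is at most $A\eta R_t^{2p_l-1}$. ∎

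### A.4 Alignment forces a large Frobenius norm

**Lemma A.6.** *Fix $l<L$ and $\varepsilon\in(0,1]$, and suppose that $m_l\ge kQ$. Outside an additional event of probability at most $\exp(-m_l)$, every $1\le t\le T$ with $\nu_t\le\varepsilon$ satisfies*
$$\langle B_{l+1},U_{l+1}^{(t)}\rangle\ \le\ 4\varepsilon^{-3/2}\|U_{l+1}^{(t)}\|_F+30\varepsilon R_t^{p_{l+1}}.$$

*Proof.* Write $m=m_l$, $G=G_{l+1}$ and $r=\lceil\varepsilon^{-2}\rceil$.

**Step 1: a small class of matrices.** Let $\mathcal M$ consist of the $k\times m$ matrices $\sum_{s\le Q}q_s\,\phi(\Theta\chi_s)^\top$, where

- $q_s\in\mathbb R^k$ and $\sum_s\|q_s\|\le1$;
- every column of $\Theta\in\mathbb R^{m\times r}$ has norm at most one;
- $\chi_s\in\mathbb R^r$ and $\max_s\|\chi_s\|_1\le1$.

These three blocks of parameters range over unit balls of normed spaces of dimensions $kQ$, $mr$ and $rQ$. As a map into the nuclear norm, the parametrization is $1$-Lipschitz in each block. A unit ball in dimension $d$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. So $\mathcal M$ has a deterministic $3\varepsilon$-net $\mathcal N$ in nuclear norm with
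$$\log|\mathcal N|\le3mr\log(3/\varepsilon)\le7m\varepsilon^{-3}.$$

**Step 2: a uniform bound near the class.** For $M\in\mathcal N$, let $M^\circ$ be the matrix of least Frobenius norm within nuclear distance $5\varepsilon$ of $M$. The variable $\langle G,M^\circ\rangle$ is centered Gaussian with variance $\|M^\circ\|_F^2/m$. By a union bound,
$$\langle G,M^\circ\rangle\le4\varepsilon^{-3/2}\|M^\circ\|_F\qquad\text{for all }M\in\mathcal N,$$
except with probability $|\mathcal N|\exp(-8m\varepsilon^{-3})\le\exp(-m)$.

Let $X$ be any matrix within nuclear distance $2\varepsilon$ of $\mathcal M$. It is within $5\varepsilon$ of some $M\in\mathcal N$. Thus $\|M^\circ\|_F\le\|X\|_F$ and $\|X-M^\circ\|_*\le10\varepsilon$. Since $\|G\|_2\le3$,
$$\langle G,X\rangle\le4\varepsilon^{-3/2}\|X\|_F+30\varepsilon.\tag{3}$$

**Step 3: the learned matrix is near the class.** Write $R=R_t$. For the examples with $t(s)<t$ and $g_s>0$, put
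$$\alpha_s=\frac{\eta g_s}{nS_t},\qquad\bar\delta_j(s)=\frac{S_t}{g_sR}\,\delta_j(s),\qquad\bar h_{j-1}(s)=\frac{h_{j-1}(s)}{R^{p_j-1}}.$$
The vector $\alpha$ is a probability vector. The barred vectors have norm at most one, by (2) and Lemma A.4. For $\tau\le t$, the update rule reads
$$R^{-p_j}U_j^{(\tau)}=\sum_{s:\,t(s)<\tau}\alpha_s\,\bar\delta_j(s)\,\bar h_{j-1}(s)^\top.\tag{4}$$
By homogeneity of $\phi$, we have $\bar h_l(s)=\phi(\bar z_s)$, where
$$\bar z_s=R^{-p_l}W_l^{(0)}\bar h_{l-1}(s)+\sum_{s'}\alpha_{s'}\,\psi(s',s)\,\bar\delta_l(s').$$
Here $\psi(s',s)=\langle\bar h_{l-1}(s'),\bar h_{l-1}(s)\rangle$ if $t(s')<t(s)$, and $\psi(s',s)=0$ otherwise. The first term has norm at most $\omega/R\le\varepsilon$.

Draw $s_1,\dots,s_r$ independently from $\alpha$. Let $\Theta$ have columns $\bar\delta_l(s_i)$, and let $\chi_s=(\psi(s_i,s)/r)_{i\le r}$. Since $|\psi|\le1$, we have $\|\chi_s\|_1\le1$. The vector $\Theta\chi_s$ estimates the sum in $\bar z_s$ with mean squared error at most $1/r\le\varepsilon^2$. Averaging over $s$ shows that some draw satisfies
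$$\sum_s\alpha_s\|\bar z_s-\Theta\chi_s\|\le2\varepsilon.$$

Let $q_s$ be the image of $\alpha_s\bar\delta_{l+1}(s)$ under the isometry of Lemma A.1, and let $q_s=0$ and $\chi_s=0$ for all other indices. Then $X=\sum_sq_s\phi(\bar z_s)^\top$ is within nuclear distance $2\varepsilon$ of $\mathcal M$. By (4),
$$\|X\|_F=R^{-p_{l+1}}\|U_{l+1}^{(t)}\|_F,\qquad\langle G,X\rangle=R^{-p_{l+1}}\langle B_{l+1},U_{l+1}^{(t)}\rangle.$$
The lemma now follows from (3). ∎

### A.5 Completing the proof

Choose $C\ge80AKV_1\gamma^{1-L}$, and define
$$c_l=20(\mu/C)^{5^{l-1}},\qquad\varepsilon_l=c_l^2/240.$$
Since $\mu\le1$, we have $1\ge c_1\ge\dots\ge c_L$. Moreover, $c_{l+1}=c_l^5/20^4$ and $\theta=(c_L/20)^5\le\varepsilon_L$.

Apply Lemma A.6 with $\varepsilon=\varepsilon_l$ for each $l<L$. If $C$ is large enough in terms of $\gamma,L,K$, the width assumption implies the hypotheses of all the lemmas. The total failure probability is then at most
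$$KL\beta'+2\sum_{l<L}\exp(-m_l/2)\le\beta.$$

**Every layer grows.** Fix $t\le T$ with $S_t\ge(\omega+\eta)/\theta$, so that $\nu_t\le\theta$. We drop $t$ from the notation and claim that
$$\|U_l\|_F\ge c_lR^{p_l}\qquad\text{and}\qquad\Gamma_l\ge\tfrac14c_l^2R^{2p_l}\qquad\text{for all }l\in[L].\tag{5}$$
For each $l$, the first inequality implies the second by Lemma A.5, since $\nu\le\varepsilon_l$.

We prove the first inequality by induction. As $\nu\le1/2$, we have $R\le2AS$, and Lemma A.3 gives the case $l=1$. If (5) holds for some $l<L$, then Lemma A.6 gives
$$\frac{\|U_{l+1}\|_F}{R^{p_{l+1}}}\ \ge\ \frac{\varepsilon_l^{3/2}}4\Big(\frac{c_l^2}4-30\varepsilon_l\Big)=\frac{c_l^5}{32\cdot240^{3/2}}\ \ge\ c_{l+1}.$$

**Items 3 and 4.** Lemma A.4 gives $\|U_l\|_*\le R^{p_l}$. By (5), for $l\ge2$,
$$\langle B_l,U_l\rangle=\Gamma_{l-1}\ge\tfrac14c_{l-1}^2R^{p_l}\ge\theta\|U_l\|_*.$$
Next, $\|U_l\|_2\ge\|U_l\|_F^2/\|U_l\|_*\ge c_l\|U_l\|_F$. The stable rank is therefore at most $c_l^{-2}\le1/\theta$. Finally, $c_l^2\ge\nu\ge\omega/R$ gives $\|U_l\|_2\ge c_l^2R^{p_l}\ge\omega^{p_l}$.

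**Item 1.** If $S_t>(1+\omega+\eta)/\theta$, then $R_t\ge S_t\ge1$, and (5) gives
$$\Gamma_L^{(t)}\ge\theta S_t^2.\tag{6}$$
For the hinge loss, a nonzero error satisfies $\langle e,f\rangle<1\le\|e\|$. Hence $\Gamma_L^{(t)}\le S_t$, which contradicts (6). So $S_t\le(1+\omega+\eta)/\theta$ for all $t\le T$.

Each update increases $S_t$ by at least $\eta/n$. The run therefore cannot reach update number $\lfloor T_*\rfloor+1$, which is at most $T$.

**Item 2.** For the logistic loss, $e=\sum_{u\in\mathcal C_y}\pi_uu$, where $0\le\pi_u\le\exp(-\langle u,f\rangle)$ and $\sum_u\pi_u\le\|e\|$. Put $\Lambda=\log(1+\eta KT)$. Since $(q-\Lambda)\exp(-q)\le\exp(-\Lambda)$ for all real $q$,
$$\pi_u\langle u,f\rangle\le\pi_u\Lambda+\exp(-\Lambda).$$
Summing gives $\Gamma_L^{(T)}\le\Lambda S_T+\eta KT\exp(-\Lambda)\le\Lambda S_T+1$. If $S_T>(1+\omega+\eta+\Lambda)/\theta$, this contradicts (6).

**Item 5.** Zero hinge loss on an example requires $\|f\|\ge1/\sqrt2$. Lemma A.4 gives $\|f\|\le R_t^{2^L-1}$, so $R_t\ge1/\sqrt2$. Since $\omega\le1/2$, we obtain $S_t\ge1/(5A)\ge\theta\ge(\omega+\eta)/\theta$. ∎

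## B Proof of Theorem 4.1

Asymptotic notation in this appendix refers to $t\to\infty$ with everything else fixed. Let $g_i=1/(1+\exp(y_if(x_i)))$, so that the error on example $i$ is $y_ig_i$. Define
$$s_i(t)=\frac\eta n\sum_{\tau<t}g_i(\tau),\qquad\bar s=\frac1n\sum_is_i,\qquad N=\sum_is_i^2.$$
Then $0<\Delta s_i\le\eta/n$ and $n\bar s^2\le N$.

We have $\bar s\to\infty$. Otherwise, induction on the layer shows that all weights stay bounded. Each $g_i$ is then bounded away from zero, which forces $\bar s\to\infty$ after all.

Define the constants
$$a_l=2^{l+2}\gamma^{-2}\big(\gamma^4R_{\min}^2/8\big)^{p_l},\qquad a=a_L,\qquad\varepsilon=a^2/4.$$
They satisfy $a_1=\gamma^2R_{\min}^2\le1$ and $a_{l+1}=\gamma^2a_l^2/2^{l+1}$. In particular, $\varepsilon\le\gamma a_l/2^{l+3}$ for $l<L$. The assumption on the data implies $n\max_{i\ne k}|\langle x_i,x_k\rangle|\le\varepsilon/2$.

### B.1 Normalized dynamics

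The subscript $l,ij$ refers to layer $l$, example $i$ and neuron $j$. For the output layer, set $D_L=1$. Put $\kappa_1=1$ and $\kappa_{l+1}=\kappa_l^2\|b_l\|^2$, and define
$$P_{l,ij}=\frac{y_iz_{l,ij}}{\kappa_lb_{l,j}},\qquad H_{l,ij}=D_{l,ij}P_{l,ij},\qquad M_{l+1,kj}=\frac{(W_{l+1})_{kj}}{\kappa_l\,b_{l+1,k}\,b_{l,j}}.$$
Then $y_if(x_i)=\kappa_LP_{L,i1}$. Substituting into the forward pass and the update rule gives
$$\Delta P_{1,ij}=\sum_{i'}y_iy_{i'}\langle x_i,x_{i'}\rangle D_{1,i'j}\,\Delta s_{i'},\tag{7}$$
$$\Delta M_{l+1,kj}=\sum_iD_{l+1,ik}H_{l,ij}\,\Delta s_i,\tag{8}$$
$$P_{l+1,ik}=\sum_j\frac{b_{l,j}^2}{\|b_l\|^2}\,M_{l+1,kj}H_{l,ij}.\tag{9}$$

**Lemma B.1.** *For all large $t$ and all indices,*
$$P_{l,ij},\,H_{l,ij}\in N^{p_l-1}\big[a_ls_i-\varepsilon\bar s,\ s_i+\varepsilon\bar s\big]\qquad(l\le L),\tag{10}$$
$$M_{l+1,kj}\in N^{p_l}\big[\gamma a_l/2^{l+1},\ 1\big]\qquad(l<L).\tag{11}$$

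*Proof.* We repeatedly use the following fact. For $u,v,w\ge0$ and $0<c\le1$, a number in $[u-v,w]$ times a number in $[c,1]$ lies in $[cu-v,w]$.

Sum (7) over time. The terms with $i'\ne i$ contribute at most $\varepsilon\bar s/2$ in absolute value, and for large $t$ so does the initial value. Hence
$$P_{1,ij}\in\big[\gamma\|x_i\|^2s_i-\varepsilon\bar s,\ \|x_i\|^2s_i+\varepsilon\bar s\big].\tag{12}$$
This gives (10) for $l=1$.

Assume (10) for some $l<L$, and write $p=p_l$. We need two estimates:
$$\sum_{\tau<t}N_\tau^{p-1}\sum_is_i\,\Delta s_i=\frac{1+o(1)}{2^l}N_t^p,\qquad\sum_{\tau<t}N_\tau^{p-1}\,\bar s_\tau\sum_i\Delta s_i\le N_t^p.$$
The second follows from monotonicity and $n\bar s^2\le N$.

For the first, write $2\sum_is_i\Delta s_i=\Delta N-\sum_i(\Delta s_i)^2$. The squared increments contribute at most $\eta\bar s_tN_t^{p-1}=o(N_t^p)$. Also $N_\tau\to\infty$ and $N_{\tau+1}/N_\tau\to1$, so $\sum_{\tau<t}N_\tau^{p-1}\Delta N=(1+o(1))N_t^p/p$. The first estimate follows because $2p=2^l$.

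Now sum (8), starting from a time after which (10) holds. The two estimates give
$$\frac{\gamma a_l}{2^l}-\varepsilon-o(1)\ \le\ \frac{M_{l+1,kj}}{N^p}\ \le\ \frac1{2^l}+\varepsilon+o(1).$$
Since $\varepsilon\le\gamma a_l/2^{l+3}$, this proves (11).

By (9), $P_{l+1,ik}$ then lies in $N^{2p-1}[\gamma a_l^2s_i/2^{l+1}-\varepsilon\bar s,\ s_i+\varepsilon\bar s]$. Multiplying by the gate gives (10) for $l+1$. ∎

### B.2 The cumulative errors are comparable

**Lemma B.2.** *For all large $t$, we have $\min_is_i\ge\frac a3\max_is_i$.*

*Proof.* Let $\Phi=\frac a2s_{\max}-s_{\min}$, and consider times at which (10) holds. If $\Phi_t<2\eta$, then $\Phi_{t+1}\le3\eta$.

Suppose instead that $\Phi_t\ge2\eta$. Let $k$ and $i$ attain the maximum and the minimum at time $t+1$. At time $t$ we have $s_k\ge s_{\max}-\eta$ and $s_i\le s_{\min}+\eta$. Since $2\varepsilon\bar s\le\frac a2s_{\max}$,
$$(as_k-\varepsilon\bar s)-(s_i+\varepsilon\bar s)\ge\Phi_t-2\eta\ge0.$$
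By (10) with $l=L$, the margin of example $k$ is at least that of example $i$. Hence $\Delta s_k\le\Delta s_i$, and
$$\Phi_{t+1}\le\tfrac a2s_k(t)-s_i(t)\le\Phi_t.$$
So $\Phi$ is bounded above. The lemma follows because $s_{\max}\to\infty$. ∎

### B.3 Completing the proof

**Items 1–3.** Lemma B.2 gives $s_i\to\infty$ and, for large $t$, $\varepsilon\bar s\le\frac34as_i$ for every $i$. By (10), all $P_{l,ij}$ and $H_{l,ij}$ tend to $+\infty$. For $l=L$ this shows that the loss tends to zero, and for $l<L$ it gives item 2. The norm of $W_1$ diverges because $P_{1,ij}$ does. The other norms diverge by (11).

Once item 2 holds, the signal on example $i$ is $\delta_l=g_i\phi(y_ib_l)$. All later increments of $W_l$ therefore have columns in $\mathrm{span}\{\phi(b_l),\phi(-b_l)\}$. This proves item 3.

**Comparing neurons.** We claim that $P_{l,ij}\ge\frac23\gamma P_{l,ij'}$ for all $l<L$, all indices and all large $t$.

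For $l=1$, note that $a\le a_2\le\gamma R_{\min}^2/4$. So $\varepsilon\bar s\le\frac3{16}\gamma\|x_i\|^2s_i$, and (12) bounds the ratio below by $13\gamma/19\ge2\gamma/3$.

For $l\ge2$, consider two entries in the same column of $M_l$. By (8), their increments are eventually positive and have ratio at least $\gamma$. Both entries diverge, so their ratio is eventually at least $2\gamma/3$. The claim follows from (9).

Consequently $H_{l,ij}\ge\frac23\gamma^2H_{l,ij'}$. Comparing increments in (8) once more gives, for large $t$ and all indices,
$$M_{l+1,kj}\ge\tfrac12\gamma^2M_{l+1,kj'},\qquad M_{l+1,kj}\ge\tfrac12\gamma^3M_{l+1,k'j'}.\tag{13}$$

**Items 4 and 5.** Suppose that $v\neq0$ and $u_j=\lambda_jv_j$, where $\lambda_j>0$ and $\min_j\lambda_j\ge c\max_j\lambda_j$. Rescale so that $\max_j\lambda_j=1$, and average with the weights $v_j^2/\|v\|^2$. Then
$$\cos(u,v)=\frac{\mathbb E\lambda}{\sqrt{\mathbb E\lambda^2}}\ge\sqrt{\mathbb E\lambda}\ge\sqrt c.\tag{14}$$
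Item 4 follows from (11), the second inequality in (13), and (14).

For item 5, fix any example and write $\delta^{\mathrm{BP}}_{l,j}=\lambda_{l,j}\,\delta^{\mathrm{DFA}}_{l,j}$. We have $\lambda_{L,1}=1$, and the backpropagation recursion gives
$$\lambda_{l,j}=\kappa_l\sum_kM_{l+1,kj}\,b_{l+1,k}^2\,D_{l+1,k}\,\lambda_{l+1,k},$$
where the gates are evaluated on this example. By downward induction, all $\lambda_{l,j}$ are positive. The first inequality in (13) gives $\lambda_{l,j}\ge\frac12\gamma^2\lambda_{l,j'}$. Item 5 now follows from (14). ∎
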